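\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vh}{\bm{h}}
\newcommand{\vc}{\bm{c}}
\newcommand{\vs}{\bm{s}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}

\title{A classification of filter sizes for margin maximization\\ in linear convolutional networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider gradient flow on separable data for two-layer linear convolutional networks with input dimension $d$ and one filter of size $k$. Yun, Krishnan and Mobahi showed that the parameters align with the top singular vectors of a data matrix, and hence maximize the margin, when $k=d$ or when there is a single data point. We determine exactly how far this extends. If $k\in\{1,2,d\}$, or if $k=d-1$ and $d$ is odd, gradient flow attains the maximum margin for almost every separable dataset and almost every initialization. For every other pair $(k,d)$, including $k=3$ with any $d\ge4$, no positive fraction of the maximum margin is guaranteed. Two data points suffice for failure on an open set of initializations. With four data points, failure occurs on an open set of datasets and from almost every initial direction, once the initial scale is small. None of our theorems assumes convergence.
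\end{abstract}

\section{Introduction}
A separable dataset is fitted by many classifiers, and the architecture of a network affects which one gradient methods return. For homogeneous networks, the limit direction is a KKT point of a max-margin problem in parameter space \citep{LL20,JT20}. This problem is nonconvex. Its optimal solutions therefore describe the implicit bias only if training reaches them.

\citet{YKM21} restate the question in terms of singular vectors. Under convergence assumptions, they show that the parameters of a linear tensor network align with singular vectors of a data tensor (their Theorem~1), and they point out that this does not say \emph{which} singular vectors. For two layers they identify the \emph{top} ones, which certify global optimality, in two situations: orthogonally decomposable networks (their Theorem~2) and a single data point (their Theorem~3). For convolutional networks, the first covers full-length filters. The second covers all filter sizes, and they work it out for sizes one and two (their Corollary~4).

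The case in between, a short filter and several data points, is the subject of this paper. There is a good reason to expect success there. For every filter size, the max-margin problem is \emph{convex} when written in terms of the linear coefficients \citep{JRG22}. We show that gradient flow nevertheless fails for all but a short list of filter sizes, and we find the list.

\subsection{Summary of our contributions}
\begin{definition}
A pair $(k,d)$ with $1\le k\le d$ is \emph{benign} if $k\in\{1,2,d\}$, or if $k=d-1$ and $d$ is odd.
\end{definition}
We prove that gradient flow generically maximizes the margin \textbf{if and only if} $(k,d)$ is benign.
\begin{itemize}
\item For every pair that is not benign, \emph{two} data points can send gradient flow to the \emph{second} singular vectors, with an arbitrarily small fraction of the maximum margin (Theorem~\ref{thm:two}). So the restriction to one data point in \citet{YKM21} is sharp.
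\item For the same pairs, small random initialization does not help. On an open set of four-point datasets, the margin is arbitrarily poor from \emph{every initial direction outside a hyperplane} (Theorem~\ref{thm:four}). This is our main result.
\item For benign pairs, almost every separable dataset and almost every initialization lead to zero loss and to the top singular vectors (Theorem~\ref{thm:benign}).
\end{itemize}

\section{Problem settings and related works}
Vectors are indexed from $0$, and indices in $\R^d$ are read modulo $d$. We write $\hat x_j=\sum_l x_l\exp(-2\pi\ii jl/d)$, $j\in\Z_d$, for the discrete Fourier transform (DFT), padding filters with zeros. The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. The \emph{direction} of $\theta\neq0$ is $\theta/\|\theta\|$. ``Almost every'' refers to Lebesgue measure.

\subsection{Problem settings}
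The network is the two-layer linear convolutional network of \citet{YKM21}. Its parameters $\theta=(w,v)$ are a filter $w\in\R^k$ and a last layer $v\in\R^d$, and it computes
\[
f(x;\theta)=\sum\nolimits_{m=0}^{k-1}\sum\nolimits_{l=0}^{d-1}w_m\,x_{m+l}\,v_l=x^T\beta(\theta),\qquad \hat\beta_j=\hat w_j\hat v_j .
\]
Replacing $x_i$ by $y_ix_i$, we take all labels to be $+1$. A dataset $x_1,\dots,x_n$ is separable if some $\beta$ has $x_i^T\beta>0$ for all $i$. We run gradient flow on $\cL(\theta)=\sum_i\exp(-f(x_i;\theta))$. When $\theta(0)=\alpha\bar\theta$, we call $\alpha>0$ the initial scale and $\bar\theta$ the initial direction. The margin, the maximum margin, and the Euclidean margin of the coefficients are
\[
\gamma(\theta)=\min_i\frac{2f(x_i;\theta)}{\|\theta\|^2},\qquad \gamma^*=\max_{\theta\ne0}\gamma(\theta),\qquad \gamma_2(\beta)=\min_i\frac{x_i^T\beta}{\|\beta\|}.
\]

\subsection{Related works}
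\textbf{Linear convolutional networks.}~~
\citet{GLSS18} identify the Fourier-domain bias of full-length filters under convergence assumptions. \citet{YKM21} remove all of them except directional convergence of the gradient with respect to $\beta$. \citet{JRG22} prove that $R_k(\beta)=\min\{\|\theta\|^2:\beta(\theta)=\beta\}$ is a norm for every $k$, given by a semidefinite program, and they test its predictions for gradient descent in experiments. Their theorems concern the optimum $\gamma^*$, whereas ours decide whether it is reached.

\textbf{Suboptimal KKT points.}~~
The closest negative results are those of \citet{VSS22}. They give linear networks, including one with shared weights, on which gradient flow converges to a KKT point that is not even locally optimal, with unbounded suboptimality. Their linear examples start from specially chosen initializations, and they ask what happens under random ones. Spurious second-order critical points are also known for low-rank factorizations of general semidefinite programs \citep{WW20}. Such results do not say whether a given architecture has traps, or whether small initialization leads into them.

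\textbf{Proof techniques.}~~
Following the orbit that leaves the origin along the top eigenvector is an idea of \citet{LLL21}. Our positive theorem follows a familiar plan: count dimensions to exclude degenerate data \citep{BVB16}, show that strict saddles are avoided \citep{LSJR16,PP17}, and test second-order conditions in the kernel of the parametrization, as in \citet{LYP23}. Here the saddles lie at infinity, where the Hessian is unbounded, so we prove the avoidance statement directly.

\section{Tensor formulation and limit directions}
The data tensor is the $k\times d$ matrix $[M(x)]_{m,l}=x_{m+l}$. Define
\[
A(x)=\begin{bmatrix}0&M(x)\\M(x)^T&0\end{bmatrix},\qquad q_x(\theta)=\frac{\theta^TA(x)\theta}{\|\theta\|^2}.
\]
Then $f(x;\theta)=w^TM(x)v$ and $\gamma=\min_iq_{x_i}$. The DFT of $M(x)^Tw$ is $\hat x_j\overline{\hat w_j}$.

Let $\Phi=-\log\cL$. Dividing the vector field by $\cL$ turns gradient flow into
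\begin{equation}\label{eq:flow}
\dot\theta=\nabla\Phi(\theta)=A(u)\theta,\qquad u=\sum\nolimits_i\lambda_ix_i,\qquad \lambda_i=\exp(-f(x_i;\theta))/\cL(\theta).
\end{equation}
This field grows at most linearly, so its flow is complete. Since $\cL$ decreases, the change of time is a bijection of $[0,\infty)$, and we use \eqref{eq:flow} from now on. In the notation of \citet{YKM21}, $u$ is a positive multiple of $-X^Tr$. Writing $\Phi=\psi\circ\beta$ with the concave function $\psi(\beta)=-\log\sum_i\exp(-x_i^T\beta)$, we have $u=\nabla\psi(\beta)$ and
\begin{equation}\label{eq:hess}
\nabla^2\Phi=A(u)+D\beta^T\,\nabla^2\psi\,D\beta\preceq A(u).
\end{equation}
The smoothed margin $\tilde\gamma=2\Phi/\|\theta\|^2$ satisfies $\tilde\gamma\le\gamma$, and it is positive exactly when $\cL<1$.

\begin{fact}[\citealp{LL20}, Theorem 4.1; \citealp{JT20}, Theorems 3.1 and 4.1]\label{fact}
If $\cL(\theta(t_0))<1$, then $\tilde\gamma$ is nondecreasing for $t\ge t_0$, $\cL\to0$, $\|\theta\|\to\infty$, the direction of $\theta$ converges to some $\theta^\infty$, and the angle between $\theta$ and $\nabla\Phi(\theta)$ tends to zero.
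\end{fact}

In this situation $\gamma=\gamma(\theta^\infty)$ is positive. Every cluster point $\lambda$ of $\lambda(t)$ is a probability vector supported on the \emph{active set} $I=\{i:q_{x_i}(\theta^\infty)=\gamma\}$, and $u=\sum_i\lambda_ix_i$ satisfies $A(u)\theta^\infty=\gamma\theta^\infty$. With $\theta^\infty=(w,v)$, this reads
\begin{equation}\label{eq:kkt}
M(u)v=\gamma w,\qquad M(u)^Tw=\gamma v,\qquad\text{and hence}\quad\|w\|=\|v\|.
\end{equation}
We call any $(\theta^\infty,\lambda)$ with these properties a \emph{KKT pair}. Since $\gamma(\theta)\le q_u(\theta)$ for all $\theta$,
\begin{equation}\label{eq:dual}
\gamma(\theta^\infty)\le\gamma^*\le\|M(u)\|.
\end{equation}
So the limiting margin is a singular value of $M(u)$, and it is optimal if it is the largest one.

\section{Failure of margin maximization for non-benign filter sizes}
\subsection{Limit directions with two data points}
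Our first theorem shows that the one-point result of \citet{YKM21} does not survive a second point, even approximately.

\begin{theorem}\label{thm:two}
Suppose $(k,d)$ is not benign, and let $\delta\in(0,1)$. There are two linearly independent data points and a nonempty open set of initializations from which $\cL\to0$, $u(t)$ converges to some $u^\infty$, and $w,v$ converge in direction to singular vectors for the second largest singular value of $M(u^\infty)$. Moreover, $\gamma(\theta^\infty)\le\delta\gamma^*$.
\end{theorem}

The proof is in Appendix~\ref{app:two}. One of the data points is the constant signal. Once it is classified correctly, the sum of the filter taps can never change sign. The other point has a large mean, which an averaging filter would exploit. Its remaining frequencies are chosen so that a certain zero-sum filter beats all nearby filters with positive sum. The network is then stuck near a filter that is almost blind to the mean.

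\subsection{Limit directions from small initialization}
One might hope that such traps are rarely entered, since a small initialization first aligns with the top singular vectors of $M(\sum_ix_i)$. Two more data points rule this out.

\begin{theorem}\label{thm:four}
Suppose $(k,d)$ is not benign, and let $\delta\in(0,1)$. There is a nonempty open set of datasets, each consisting of four linearly independent points, with the following property. The top eigenvalue of $A(\sum_ix_i)$ is simple, with eigenvector $\zeta$. If $\zeta^T\bar\theta\ne0$, then for all sufficiently small $\alpha>0$, gradient flow from $\alpha\bar\theta$ satisfies $\cL\to0$ and
\[
\gamma(\theta^\infty)\le\delta\,\gamma^*,\qquad \gamma_2(\beta(\theta^\infty))\le\delta\max_{\beta\ne0}\gamma_2(\beta).
\]
\end{theorem}

We prove Theorem~\ref{thm:four} in Appendix~\ref{app:four}. The four points have widely separated norms, so they take effect one after another. The constant signal fixes the sign of the filter sum, the next two points steer the parameters to the trap, and the last point holds them there.

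\begin{remark}[Initializations covered]
The condition $\zeta^T\bar\theta\neq0$ holds with probability one whenever $\bar\theta$ has a density. The filter part of $\zeta$ is nonzero, so the condition also holds almost surely for a zero last layer and a Gaussian filter, a scheme suggested by \citet{YKM21}. The threshold on $\alpha$ depends on the data and on $\bar\theta$, and we do not estimate it.
\end{remark}

\begin{remark}[No other norm explains the limit]
All norms on $\R^d$ are equivalent. The second inequality therefore shows that there is no norm whose margin gradient flow approximates within a data-independent factor. The factor is unbounded already for $k=3$ and $d=4$. For $k=3$, our construction makes the network learn a filter close to a multiple of $(1,-2,1)$, although $(1,1,1)$ is far better.
\end{remark}

\section{Margin maximization for benign filter sizes}
We now show that the pairs left out of Theorems~\ref{thm:two} and~\ref{thm:four} are true exceptions.

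\begin{theorem}\label{thm:benign}
Suppose $(k,d)$ is benign, and let $n\ge1$. For almost every separable dataset of size $n$ and almost every initialization, $\cL\to0$, $u(t)$ converges to some $u^\infty$, and $w,v$ converge in direction to top singular vectors of $M(u^\infty)$. In particular, $\gamma(\theta^\infty)=\gamma^*$.
\end{theorem}

The proof is given in Appendix~\ref{app:benign}. The new cases are $k=2$ and $k=d-1$. Size $k=1$ is a fully-connected network of width one, and size $k=d$ is orthogonally decomposable. In the proof of Theorem~\ref{thm:four}, failure follows from entering an open set, so it occurs for an open set of initializations. This gives the classification.

\begin{corollary}
Gradient flow attains $\gamma^*$ for almost every separable dataset of every size and almost every initialization if and only if $(k,d)$ is benign.
\end{corollary}

\begin{remark}[Removing one tap]
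Shortening a full-length filter by one tap keeps the guarantee when $d$ is odd and destroys it when $d\ge4$ is even. The difference comes from the alternating signal, which exists only for even $d$ and has no sine counterpart.
\end{remark}

\section{Conclusion}
For two-layer linear convolutional networks, convergence to the top singular vectors extends to generic datasets exactly for the benign filter sizes. For all other sizes the margin can be arbitrarily poor, although the problem is convex in the linear coefficients. Our examples are worst-case. We do not know how often traps are reached on natural data, or whether fewer than four points suffice in Theorem~\ref{thm:four}.

\appendix

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}
In Appendices~\ref{app:two} and~\ref{app:four}, the pair $(k,d)$ is not benign, so $3\le k<d$. Let $\ve\in\R^k$ and $\vg\in\R^d$ be the positive constant unit vectors, and write $a=\ve^Tw$, $b=\vg^Tv$. The first data point is $x_1=\vg/\sqrt k$. It has $M(x_1)=\ve\vg^T$ and $f(x_1;\theta)=ab$.

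\subsection{Choosing a frequency}
For $\omega\in\R$, define $\vc,\vs\in\R^k$ by $\vc_m=\cos((m-\frac{k-1}2)\omega)$ and $\vs_m=\sin((m-\frac{k-1}2)\omega)$. By symmetry, $\vs$ is orthogonal to $\ve$ and $\vc$.

\begin{lemma}\label{lem:freq}
There are $\omega\in\R$ and real numbers $\mu_j=\mu_{-j}$, $j\in\Z_d$, such that
\begin{gather}
\tfrac1d\sum\nolimits_j\mu_j\cos(2\pi jm/d)=\cos(m\omega)\quad\text{for }|m|<k,\label{eq:mu}\\
\ve^T\vc\ne0,\qquad\|\vc\|^2-(\ve^T\vc)^2>\|\vs\|^2.\label{eq:gap}
\end{gather}
\end{lemma}
\begin{proof}
For $\omega=2\phi$ with $0<\phi<\pi/2$, summing the cosines gives
\[
\ve^T\vc=\frac{\sin k\phi}{\sqrt k\,\sin\phi},\qquad\|\vc\|^2-\|\vs\|^2=\frac{\sin k\phi\,\cos k\phi}{\sin\phi\,\cos\phi}.
\]
So \eqref{eq:gap} holds whenever $0<\tan k\phi<k\tan\phi$. Condition \eqref{eq:mu} can be met whenever $m\mapsto\cos(m\omega)$, $|m|<k$, extends to an even function on $\Z_d$: take $\mu$ to be its DFT. Such an extension exists if $k\le d/2$ or $\omega\in\frac{2\pi}d\Z$. There are three cases.

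If $3\le k\le d/2$, take $\phi$ slightly larger than $\pi/k$.

If $d/2<k\le d-2$, put $l=d-k$, let $j$ be the largest integer with $lj<d$, and take $\phi=\pi j/d$. From $2\le l<d/2$ we get $2\le j<d/2$. From $l(j+1)\ge d$ we get $0<d-lj\le d/(j+1)\le d/3$. Hence $\tan k\phi=\tan(\pi(d-lj)/d)\in(0,\sqrt3]$, while $k\tan\phi>k\phi>\pi$.

If $k=d-1$ and $d$ is even, take $\omega=\pi$. Then $k$ is odd, $\vs=0$, $\|\vc\|^2=k$, and $(\ve^T\vc)^2=1/k$.
\end{proof}

\subsection{Two zero-mean signals}
Write $\vc=c_0\ve+c_1\vh$ with a unit vector $\vh\perp\ve$, whose sign is chosen so that $c_0c_1<0$. By \eqref{eq:gap}, $c_1^2>\|\vs\|^2$. For small $\eta>0$, let $p_\pm\in\R^d$ have DFT equal to $0$ at $j=0$ and to $\sqrt{1\pm\eta\mu_j}$ at $j\ne0$. Put $M_\pm=M(p_\pm)$ and $T_\pm=M_\pm M_\pm^T$. Then $M_\pm\vg=0$. Parseval's identity and \eqref{eq:mu} give
\begin{equation}\label{eq:T}
T_\pm=I\pm\eta(\vc\vc^T+\vs\vs^T)-\tfrac kd(1\pm\eta\mu_0)\ve\ve^T,\qquad M_+M_-^T=I-\tfrac kd\ve\ve^T+O(\eta^2).
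\end{equation}
The plane $P=\operatorname{span}\{\ve,\vh\}$ is invariant under $T_\pm$. In the basis $(\ve,\vh)$,
\[
T_\pm|_P=\begin{bmatrix}1-k/d+O(\eta)&\pm\eta c_0c_1\\ \pm\eta c_0c_1&1\pm\eta c_1^2\end{bmatrix},
\qquad\text{while}\quad T_\pm|_{P^\perp}=I\pm\eta\vs\vs^T .
\]
Define $\sigma=(1+\eta c_1^2)^{1/2}$ and $\sigma'=(1+\eta\|\vs\|^2)^{1/2}$, so that $1\le\sigma'<\sigma$. We fix $\eta$ small enough that the following hold.
\begin{enumerate}
\item[(P1)] $w^TT_+w\le\sigma'^2\|w\|^2$ for all $w\perp\vh$. The compression of $T_+$ to $\ve^\perp$ has the eigenvector $\vh$ with eigenvalue $\sigma^2$. Also, $\ve^TT_+\vh<0$.
\item[(P2)] $T_-|_P$ has orthonormal eigenvectors $w_1,w_2$ with eigenvalues $\sigma_1^2>\sigma_2^2>0$, where $\ve^Tw_1$, $\ve^Tw_2$ and $\vh^Tw_1$ are positive. With $v_i=M_-^Tw_i/\sigma_i$, we have $q_{p_+}(w_1,v_1)>\sigma'$.
\item[(P3)] $\|M_+-M_-\|<1/2$ and $\ve^TM_\pm M_+^T\ve>0$.
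\end{enumerate}
Properties (P1) and (P3) can be read off the displays. For (P2), the off-diagonal entry of $T_-|_P$ is positive, which gives the signs. Moreover, $w_1=\vh+O(\eta)$ and $\sigma_1^2=1-\eta c_1^2+O(\eta^2)$. By \eqref{eq:T},
\[
q_{p_+}(w_1,v_1)=w_1^TM_+M_-^Tw_1/\sigma_1=\sigma+O(\eta^2),
\]
whereas $\sigma-\sigma'$ is of order $\eta$.

We will compare two unit vectors. The first is
\[
\theta^\circ=(\vh,\;M_+^T\vh/\sigma)/\sqrt2,
\]
at which $a=b=0$ and $q_{p_+}=\sigma$. The second, $\theta^\sharp$, is the direction of $(\ve,\vg+\tau M_+^T\ve)$ for a small fixed $\tau>0$. By (P3),
\begin{equation}\label{eq:sharp}
q_{x_1}(\theta^\sharp)>1/2,\qquad q_{p_\pm}(\theta^\sharp)>0 .
\end{equation}

\subsection{The trap}
For $K>0$ put $p=p_++Kx_1$. Then $q_p(\theta^\circ)=\sigma$ and $q_p(\theta^\sharp)>K/2$.

\begin{lemma}\label{lem:trap}
Let $B$ be a sufficiently small open ball around $\theta^\circ$ in the unit sphere, and let $B^+=B\cap\{a>0\}$. There is $\ell\in(\sigma',\sigma)$ such that the following holds for every $\epsilon>0$ and every dataset containing two points sufficiently close to $x_1$ and $\epsilon p$. If a trajectory contains a point with direction in $B^+$ and $\tilde\gamma>\epsilon\ell$, then $\cL\to0$, $\theta^\infty\in B^+$, and $\epsilon\ell<\gamma(\theta^\infty)<2\epsilon\sigma$.
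\end{lemma}
\begin{proof}
On the equator $\{a=0\}$ we have $q_p=q_{p_+}$. By (P1), its maximum there is $\sigma$, attained only at $\pm\theta^\circ$. Since $b=0$ at $\theta^\circ$, the derivative of $q_p$ at $\theta^\circ$ along $(\ve,0)$ equals $\sqrt2\,\ve^TT_+\vh/\sigma<0$, whatever $K$ is. Thus $\theta^\circ$ is a strict local maximum of $q_p$ on the hemisphere $\{a\ge0\}$.

For small $B$ we therefore have $q_p\le\sigma$ on $\overline{B^+}$, and $q_p<\ell$ on $\partial B\cap\{a\ge0\}$ for some $\ell\in(\sigma',\sigma)$. Also, $q_{x_1}=0$ on the equator. Hence $\min\{q_{x_1},q_{\epsilon p}\}$ is less than $\epsilon\ell$ on $\partial B^+$ and less than $2\epsilon\sigma$ on $\overline{B^+}$. By compactness, both bounds survive a small perturbation of the two points, and so they hold for $\gamma$.

By Fact~\ref{fact}, $\gamma\ge\tilde\gamma$ stays above a constant larger than $\epsilon\ell$ from the given point on. So neither the direction nor its limit can reach $\partial B^+$.
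\end{proof}

\subsection{Characterizing the limit direction}
Take $K>4\sigma/\delta$, and take $B$ so small that $M_+^Tw\ne0$ on $B$. Pick $\xi\in B^+$ with $b>0$ and $q_p(\xi)>\ell$. For the dataset $\{x_1,\epsilon p\}$ with small $\epsilon$, we have $\gamma(\xi)>\epsilon\ell$ and $\gamma(\theta^\sharp)>\epsilon K/2$. Since $\tilde\gamma(R\xi)\to\gamma(\xi)$ as $R\to\infty$, the open set of points with direction in $B^+$ and $\tilde\gamma>\epsilon\ell$ is nonempty. From any of them, Lemma~\ref{lem:trap} gives $\cL\to0$ and $\gamma(\theta^\infty)<2\epsilon\sigma<\delta\gamma^*$.

A cluster point of $u(t)$ has the form $u=\kappa x_1+\lambda_2\epsilon p_+$. The component of the second equation in \eqref{eq:kkt} orthogonal to $\vg$ determines $\lambda_2$, so $u(t)$ converges. Finally,
\[
M(u)M(u)^T=\kappa^2\ve\ve^T+(\lambda_2\epsilon)^2T_+
\]
is at most $\epsilon^2\sigma'^2$ on $P^\perp$, which has codimension two. So the third singular value of $M(u)$ is smaller than $\gamma(\theta^\infty)$. The first is larger, by \eqref{eq:dual}. Therefore $\gamma(\theta^\infty)$ is the second. \qed

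\section{Proof of Theorem~\ref{thm:four}}\label{app:four}
\subsection{The escape orbit}
\begin{lemma}\label{lem:escape}
Suppose the top eigenvalue of $A(\sum_ix_i)$ is simple, with unit eigenvector $\zeta$. There is a trajectory $\Gamma$, the \emph{escape orbit}, that leaves the origin along $\zeta$. For small $r>0$, its first point $\Gamma_r$ of norm $r$ depends smoothly on the data. If $\zeta^T\bar\theta>0$, the first point of norm $r$ on the trajectory from $\alpha\bar\theta$ tends to $\Gamma_r$ as $\alpha\to0$.
\end{lemma}
\begin{proof}
In polar coordinates $\theta=r\xi$, equation \eqref{eq:flow} becomes
\[
\dot r=r\,\xi^TA(u)\xi,\qquad\dot\xi=(I-\xi\xi^T)A(u)\xi .
\]
This system is smooth in the data and across $r=0$, where $u=\frac1n\sum_ix_i$. The top eigenvalue is positive because it is simple and $A$ has trace zero. So $(0,\zeta)$ is a hyperbolic equilibrium whose only unstable direction is radial. Its stable manifold contains $\{r=0,\ \zeta^T\xi>0\}$.

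Let $\Gamma$ be the branch $r>0$ of the unstable manifold. Local unstable manifolds of hyperbolic equilibria depend smoothly on parameters. By the Hartman--Grobman theorem, trajectories whose initial points tend to a point of the stable manifold leave a neighborhood of the equilibrium arbitrarily close to the unstable manifold.
\end{proof}

The next lemma says that a data point of very small norm takes over where the earlier points left off.

\begin{lemma}\label{lem:append}
Suppose the escape orbit of a dataset reaches $\cL<1$ and has limit direction $\theta^\infty$. Let $U$ be a neighborhood of $\theta^\infty$, and let $q_x(\theta^\infty)>\ell>0$. There are arbitrarily small $\epsilon>0$ such that, after $\epsilon x$ is appended to the data, the new escape orbit contains a point with direction in $U$ and new smoothed margin larger than $\epsilon\ell$.
\end{lemma}
\begin{proof}
Let $\cL$ and $\Phi$ refer to the old data, and let $z(t)$ be the old orbit with $z(0)=\Gamma_r$. For large $T$, set
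\[
R=\|z(T)\|,\qquad\epsilon=\cL(z(T))/R.
\]
Below, $c,C>0$ denote constants independent of $T$, and $C_0=\max_i\|A(x_i)\|$.

By Fact~\ref{fact}, $\|z(t)\|$ eventually increases to infinity, so $\|z\|\le R$ on $[0,T]$. The same fact gives $\cL(z(T))\le\exp(-cR^2)$, and $\frac d{dt}\Phi(z)=\|A(u)z\|^2\ge\gamma(z)^2\|z\|^2\ge c\|z\|^2$ for large $t$. Since $\|z\|\ge R\exp(-C_0)$ on $[T-1,T]$, we obtain
\begin{equation}\label{eq:fast}
\Phi(z(T))-\Phi(z(t))\ge(C_0+1)(T-t)+cR^2\min\{T-t,1\}-C,\qquad0\le t\le T.
\end{equation}

Appending the zero vector does not change any orbit. By Lemma~\ref{lem:escape}, the new escape orbit therefore has a point $\theta(0)$ within $C\epsilon$ of $z(0)$. Parametrize it by dividing the new gradient by the \emph{old} loss:
\[
\dot\theta=\nabla\Phi(\theta)+\frac{\epsilon\exp(-\epsilon f(x;\theta))}{\cL(\theta)}A(x)\theta .
\]
As long as $t\le T$ and $\|\theta-z\|\le1/R$, the ratio $\cL(\theta)/\cL(z)$ lies in $[1/C,C]$. Since $\epsilon R^2\to0$, the last term then has norm at most $C\exp(\Phi(z(t))-\Phi(z(T)))$. By \eqref{eq:hess}, $\nabla^2\Phi\preceq C_0I$ everywhere. Gr\"onwall's inequality and \eqref{eq:fast} now give
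\[
\|\theta-z\|\le C\epsilon\exp(C_0T)+C\int_0^T\exp\big(C_0(T-t)+\Phi(z(t))-\Phi(z(T))\big)\,dt\le C/R^2 .
\]
For large $T$ this is below $1/R$, so the bound holds on all of $[0,T]$. Hence the direction of $\theta(T)$ tends to $\theta^\infty$ as $T\to\infty$. The new loss at $\theta(T)$ is
\[
\exp(-\epsilon f(x;\theta(T)))+O(\epsilon R)=1-\tfrac12\epsilon R^2\big(q_x(\theta^\infty)+o(1)\big).
\]
So the new smoothed margin is $\epsilon(q_x(\theta^\infty)+o(1))$.
\end{proof}

\subsection{Steering the orbit into the trap}
Fix a large $K$, and take $p$, $B^+$ and $\ell$ from Lemma~\ref{lem:trap}. We choose $B$ so small that $\|\beta(\theta)\|\ge\frac12\|\beta(\theta^\circ)\|>0$ on $B$. The dataset is
\[
x_1,\qquad x_2=\epsilon_2p_-,\qquad x_3=\epsilon_3p_+,\qquad x_4=\epsilon_4p,
\]
where $\epsilon_2,\epsilon_3,\epsilon_4$ are chosen in this order.

\subsubsection{The second point}
Let $V$ be the span of the orthonormal vectors
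\[
(0,v_1),\quad(w_1,0),\quad(0,\vg),\quad(w_2,0),\quad(0,v_2),
\]
and let $V^+$ be the cone they generate. Both $A(x_1)$ and $A(x_2)$ preserve $V$ and have nonnegative matrices in this basis. Any combination with positive coefficients links consecutive basis vectors, so it is irreducible.

For small $\epsilon_2$, only one eigenvalue of $A(x_1+x_2)$ is near $1$. It is the top one, and its eigenvector lies in $V$ because $(\ve,\vg)\in V$. By the Perron--Frobenius theorem we may take $\zeta\in V^+$. The cone $V^+$ is closed and forward invariant, so by Lemma~\ref{lem:escape} it contains the escape orbit. Along the orbit, all five coordinates are positive and nondecreasing. Since $\lambda_1+\lambda_2=1$, the rate $\dot\Phi=\|\dot\theta\|^2$ is bounded away from zero after $\Gamma_r$. Thus $\cL\to0$, and there is a limit direction $\theta^{(2)}\in V^+$.

By \eqref{eq:kkt}, this limit satisfies $\gamma v=\lambda_1a\vg+\lambda_2\epsilon_2M_-^Tw$. Both multipliers are positive: $\lambda_1=0$ would give $q_{x_1}=0$, and $\lambda_2=0$ would give $q_{x_2}=0$. So $\theta^{(2)}$ is a nonnegative eigenvector of the irreducible matrix $A(u)|_V$, and therefore a top eigenvector. It follows that
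\[
\gamma(\theta)\le q_u(\theta)\le\gamma(\theta^{(2)})\le\epsilon_2q_{p_-}(\theta^{(2)})\qquad\text{for all nonzero }\theta\in V.
\]
Apply this to $\theta=(w_1,v_1+\tau\vg)$ with $\tau>0$, for which $q_{x_1}(\theta)>0$. Letting $\epsilon_2\to0$ and then $\tau\to0$ shows that $q_{p_-}(\theta^{(2)})\to\sigma_1$. Hence $\theta^{(2)}\to(w_1,v_1)/\sqrt2$. By (P2), we can fix $\epsilon_2$ and $\ell_0>\sigma'$ so that
\[
\theta^{(2)}\in\Omega=\{a>0,\ \vh^Tw>0,\ q_{p_+}>\ell_0\}.
\]

\subsubsection{The third point}
By Lemma~\ref{lem:append}, there are arbitrarily small $\epsilon_3$ for which the escape orbit of $\{x_1,x_2,x_3\}$ has a point in $\Omega$ with $\tilde\gamma>\epsilon_3\ell_0$. From then on $q_{x_1}>0$, so $a\ne0$. Also $q_{p_+}>\ell_0>\sigma'$, so $\vh^Tw\ne0$ by (P1). The orbit therefore stays in $\Omega$. Write its limit direction as $\theta^{(3)}=(w,v)/\sqrt2$ with unit vectors $w,v$, and put $q=q_{p_+}(\theta^{(3)})\ge\ell_0$. We claim that $\theta^{(3)}\to\theta^\circ$ as $\epsilon_3\to0$.

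By (P3), $q_{p_-}(\theta^{(3)})>1/2$, so $x_2$ is inactive for small $\epsilon_3$. As in the previous step, $\lambda_1$ and $\lambda_3$ are both positive. Hence $ab=\gamma=\epsilon_3q$, and the second equation in \eqref{eq:kkt} splits into $\gamma b=\lambda_1a$ and $q(v-b\vg)=\lambda_3M_+^Tw$. Thus $\lambda_1=b^2$ and $\lambda_3=1-b^2$. Substituting into \eqref{eq:kkt}, we get
\begin{equation}\label{eq:third}
q(v-b\vg)=(1-b^2)M_+^Tw,\qquad(1-b^2)^2\,T_+w=q^2w-\frac{q^2b^2}{a}\,\ve .
\end{equation}
Pass to any subsequence along which $(w,v)$ converges, and note that $ab\to0$.

Suppose $a$ has a positive limit. Then $b\to0$, and $T_+w=q^2w$ in the limit. Its $\ve$-component reads
\[
q^2a=(\ve^TT_+\ve)\,a+(\ve^TT_+\vh)(\vh^Tw)\le\sigma'^2a
\]
by (P1), contradicting $q>\sigma'$. So $a\to0$.

Now project the second equation in \eqref{eq:third} onto $\ve^\perp$ and take the limit. We find that $b^2<1$, and that $w$ is an eigenvector of the compression of $T_+$ to $\ve^\perp$ with eigenvalue $q^2/(1-b^2)^2>\sigma'^2$. By (P1), $w=\vh$ and $q=(1-b^2)\sigma$. Taking norms in the first equation gives $q=\sqrt{1-b^2}\,\sigma$. Hence $b=0$, $q=\sigma$ and $v=M_+^T\vh/\sigma$, which proves the claim.

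For each $\epsilon_3$ we have $a>0$ at $\theta^{(3)}$. So we can fix $\epsilon_3$ with $\theta^{(3)}\in B^+$ and $q_p(\theta^{(3)})>\ell$.

\subsubsection{The fourth point}
By Lemma~\ref{lem:append} and \eqref{eq:sharp}, we can fix $\epsilon_4$ such that
\begin{enumerate}
\item[(a)] the escape orbit of the four points has a point with direction in $B^+$ and $\tilde\gamma>\epsilon_4\ell$;
\item[(b)] $\gamma(\theta^\sharp)>\epsilon_4K/2$.
\end{enumerate}
By Lemma~\ref{lem:escape} and continuity of the flow over finite times, (a) and (b) hold on a neighborhood of this dataset, as does Lemma~\ref{lem:trap}. Since $d\ge4$, the linearly independent datasets in this neighborhood form a nonempty open set. Fix one of them.

The map $\theta\mapsto-\theta$ commutes with the flow and preserves $\beta$ and $\gamma$, so we may assume $\zeta^T\bar\theta>0$. For small $\alpha$, Lemma~\ref{lem:escape} and continuity show that the trajectory from $\alpha\bar\theta$ also has a point as in (a). Lemma~\ref{lem:trap} and (b) then give $\cL\to0$, $\theta^\infty\in B$, and $\gamma(\theta^\infty)/\gamma(\theta^\sharp)\le4\sigma/K$. For unit $\theta$ we have $\gamma_2(\beta(\theta))=\gamma(\theta)/(2\|\beta(\theta)\|)$, so
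\[
\frac{\gamma_2(\beta(\theta^\infty))}{\gamma_2(\beta(\theta^\sharp))}\le\frac{8\sigma\|\beta(\theta^\sharp)\|}{K\|\beta(\theta^\circ)\|}.
\]
None of $\sigma,\theta^\circ,\theta^\sharp$ depends on $K$, so both ratios are at most $\delta$ for large $K$. \qed

\section{Proof of Theorem~\ref{thm:benign}}\label{app:benign}
Only the last subsection uses that $(k,d)$ is benign.

\subsection{Generic datasets}
For $S=-S\subseteq\Z_d$, let $V_S$ be the $|S|$-dimensional space of real vectors with DFT supported on $S$. Let $\Lambda_0$ be the set of pairs $(\beta,u)$ with $\beta\neq0$ such that, on the support $S$ of $\hat\beta$,
\[
\hat u_j=\hat\beta_j/|\hat\beta_j|\qquad\text{and}\qquad\sum\nolimits_{j\in S}\varsigma_j|\hat\beta_j|^{1/2}=0\ \text{ for some signs }\varsigma_j=\varsigma_{-j}.
\]
For each $S$, this leaves at most $|S|-1$ dimensions for $\beta$ and $d-|S|$ for $u$. So $\Lambda_0$ is semialgebraic of dimension at most $d-1$.

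\begin{lemma}\label{lem:generic}
Almost every dataset has the following properties.
\begin{enumerate}
\item[(G1)] For every $S$, the projections of any $|S|$ or fewer data points onto $V_S$ are linearly independent.
\item[(G2)] At every KKT pair $(\theta,\lambda)$, the vectors $A(x_i)\theta$, $i\in I$, are linearly independent.
\item[(G3)] At every KKT pair, $\lambda_i>0$ for all $i\in I$, and $(\beta(\theta),u/\gamma)\notin\Lambda_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(G1) is clear. For the rest, rescale $\theta$ so that $x_i^T\beta(\theta)=1$ for $i\in I$. This does not affect membership in $\Lambda_0$. Let $X_I$ be the matrix with rows $x_i^T$, $i\in I$. The map $(X_I,\theta)\mapsto X_I\beta(\theta)$ is a submersion where $\beta\ne0$. By parametric transversality, the all-ones vector is a regular value of $\theta\mapsto X_I\beta(\theta)$ for almost every $X_I$. This gives (G2).

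The pair $(\beta(\theta),u/\gamma)$ lies in the semialgebraic set $\Lambda=\{(\beta(\theta),y):A(y)\theta=\theta\}$. A top-dimensional piece of $\Lambda$ is a manifold on which $\theta$ can be chosen smoothly. On it,
\[
y^T\mathrm d\beta=\theta^TA(y)\,\mathrm d\theta=\tfrac12\,\mathrm d\|\theta\|^2 .
\]
So the symplectic form $\sum_l\mathrm dy_l\wedge\mathrm d\beta_l$ vanishes on this piece, and $\dim\Lambda\le d$.

Let $J$ be the support of $\lambda$, and let $m=|J|$. Given $(\beta,y)=(\beta(\theta),u/\gamma)$, the points $x_i$, $i\in J$, lie in the hyperplane $x^T\beta=1$ and satisfy $\sum_J\lambda_ix_i=y/(y^T\beta)$. They are determined by $m-1$ of them and $m-1$ weights, that is, by $(m-1)d$ parameters. If $(\beta,y)\in\Lambda_0$, then $X_J$ lies in a set of dimension at most $md-1$. If some $i\notin J$ is active, then $(X_J,x_i)$ lies in a set of dimension at most $md+d-1$. Both sets are null, which gives (G3).
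\end{proof}

From now on, fix a separable dataset satisfying (G1)--(G3).

\subsection{Convergence of loss to zero}
By Fact~\ref{fact}, it suffices to show that the trajectories with $\cL\ge1$ for all time start in a null set. Along such a trajectory, $\Phi$ increases to a finite limit $\Phi_\infty$.

We use two facts about a real analytic function $G$ \citep{Loj84}. First, a gradient trajectory with an accumulation point converges to a critical point. Second, given a compact set and a level $G_0$, there are $c>0$ and $\vartheta\in(0,1)$ such that $\|\nabla G\|\ge c|G-G_0|^\vartheta$ at all points of the set where $|G-G_0|$ is small.

\textbf{No escape to infinity.}~~
Suppose $\|\theta\|\to\infty$. The difference $\|w\|^2-\|v\|^2$ is conserved, so eventually $\|v\|\le2\|w\|$. Any $k$ of the numbers $\hat w_j$ determine $w$ through a Vandermonde system. Hence $|\hat w_j|\ge c\|w\|$ for all but at most $k-1$ frequencies.

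Since $\dot v=M(u)^Tw$, we have $|\hat u_j\hat w_j|\le C\|\dot\theta\|$ for all $j$. So $|\hat u_j\hat v_j|\le C\|\dot\theta\|$ at the non-exceptional frequencies. The equations
\[
\dot w_m=\tfrac1d\sum\nolimits_j\hat u_j\overline{\hat v_j}\exp(2\pi\ii jm/d),\qquad0\le m<k,
\]
form a Vandermonde system for the exceptional terms, so the same bound holds for them. Therefore, with $u=\nabla\psi(\beta)$,
\begin{equation}\label{eq:H}
H(\beta):=\sum\nolimits_j|\hat u_j|^2|\hat\beta_j|\le C\|\dot\theta\|^2 .
\end{equation}

The set $\mathcal S=\{\beta:\psi(\beta)\ge\Phi(\theta(0)),\ H(\beta)\le1\}$ is compact. Otherwise, take a sequence in $\mathcal S$ tending to infinity, whose directions converge to $\bar\beta$ and whose weights converge to $\lambda$. Then $x_i^T\bar\beta\ge0$ for all $i$, and the DFT of $\sum_i\lambda_ix_i$ vanishes on the support $S$ of the DFT of $\bar\beta$. So the points with $\lambda_i>0$ are orthogonal to $\bar\beta\in V_S$, and their projections onto $V_S$ are dependent. By (G1), dependent projections span $V_S$, a contradiction.

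Let $G$ be the function $\Phi$ for the network with $k=d$. Every $\beta$ has a full-length factorization with $|\hat w_j|=|\hat v_j|=|\hat\beta_j|^{1/2}$, and there $\|\nabla G\|^2=\frac2dH(\beta)$. Apply the {\L}ojasiewicz inequality to these factorizations of $\mathcal S$, and use $H>1$ when the trajectory is outside $\mathcal S$. With \eqref{eq:H}, this gives $\|\dot\theta\|\ge c(\Phi_\infty-\Phi)^\vartheta$ for all large $t$. Then $-\frac d{dt}(\Phi_\infty-\Phi)^{1-\vartheta}\ge c(1-\vartheta)\|\dot\theta\|$, so the trajectory has finite length. This contradicts $\|\theta\|\to\infty$.

\textbf{Critical points are strict saddles.}~~
The trajectory thus converges to a critical point. There $\hat u_j\hat w_j=0$ for all $j$, and $u\ne0$ by separability. Let $\xi_1=((1,0,\dots,0),0)$ and $\xi_2=(0,u)$. Then $D\beta\,\xi_2=0$, so \eqref{eq:hess} gives $\xi_2^T\nabla^2\Phi\,\xi_2=0$ and $\xi_1^T\nabla^2\Phi\,\xi_2=\|u\|^2$. Hence $\nabla^2\Phi$ has a positive eigenvalue. By the center-stable manifold theorem for the time-one map, the initial points that converge to such critical points form a null set \citep{LSJR16,PP17}.

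\subsection{Avoiding saddles at infinity}
For almost every initialization, Fact~\ref{fact} now applies. By (G2), all cluster points of $\lambda(t)$ coincide. So $u(t)$ converges, and the trajectory has a limiting KKT pair.

\begin{lemma}\label{lem:avoid}
For almost every initialization, the limiting KKT pair satisfies $\xi^TA(u)\xi\le\gamma\|\xi\|^2$ for all $\xi\in\ker D\beta(\theta^\infty)$.
\end{lemma}
\begin{proof}
Fix a KKT pair $(\theta_*,\lambda_*)$ that violates this condition, with corresponding $u_*$, $\gamma$ and $I$. For $z$ with direction near $\theta_*$, let
\[
N(z)=\{\xi:\xi^TA(x_i)z\text{ is the same for all }i\in I\}\supseteq\ker D\beta(z).
\]
By (G2), this subspace depends smoothly on the direction of $z$. Let $E$ be the top eigenspace of the compression of $A(u_*)$ to $N(\theta_*)$. Its eigenvalue exceeds $\gamma$. So there is $\kappa>\gamma$ such that $F=A(u_*)-\kappa\,\mathrm{Id}$ is positive definite on $E$ and negative definite on $N(\theta_*)\cap E^\perp$.

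Let $\Phi_I$ and $\lambda^I$ be the potential and weights computed from the points in $I$ only. Let $U$ be the set of $\theta$ such that $\theta_*^T\theta>1/\eta$, the angle between $\theta$ and $\theta_*$ is less than $\eta$, and $\|\lambda^I(\theta)-\lambda_*\|<\eta$. Below, $o(1)$ is uniform as $\eta\to0$. We have
\[
\Phi-\Phi_I=-\log\Big(1+\sum\nolimits_{i\notin I}\exp(\Phi_I-f(x_i;\theta))\Big).
\]
On the convex set given by the first two conditions, the exponents are at most $-c\|\theta\|^2$. So the gradient and Hessian of $\Phi-\Phi_I$ are $o(1)$ there.

Take two trajectories $\theta,\theta'$ that stay in $U$ for all $t\ge0$. Put $\Delta=\theta-\theta'$ and $z=(\theta+\theta')/2$, and let $Y$ have rows $(A(x_i)z)^T/\|z\|$, $i\in I$. Since $f$ is quadratic, the outputs on $I$ differ by exactly $\|z\|Y\Delta$. Hence
\[
\lambda^I(\theta)-\lambda^I(\theta')=-\|z\|\,\Sigma Y\Delta,
\]
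where $\Sigma$ averages $\operatorname{diag}(\lambda)-\lambda\lambda^T$ over the normalized geometric interpolations of the two weight vectors. By (G3), these interpolations equal $\lambda_*+o(1)$ and are bounded away from zero. Subtracting the two equations of motion gives
\[
\dot\Delta=\big(A(u_*)-\|z\|^2W\big)\Delta+o(\|\Delta\|),\qquad W=Y^T\Sigma Y\succeq0 .
\]
Here $\ker W=N(z)$, and $W=W_*+o(1)$ for a fixed $W_*\succeq0$ with kernel $N(\theta_*)$.

Let $\Pi$ be the orthogonal projector onto the projection of $E$ into $N(z)$. Then $W\Pi=0$. Also $\dot\Pi=o(1)$, because $\dot z=\gamma z+o(\|z\|)$. Put $\Delta_+=\Pi\Delta$, $\Delta_-=\Delta-\Delta_+$, and $Q=\|\Delta_+\|^2-\|\Delta_-\|^2$. The cross terms cancel by symmetry, leaving
\[
\tfrac12\dot Q-\kappa Q=\Delta_+^TF\Delta_+-\Delta_-^T\big(F-\|z\|^2W\big)\Delta_-+o(\|\Delta\|^2).
\]
Since $F$ is negative definite on $\ker W_*\cap E^\perp$, the matrix $F-\rho W_*$ is negative definite on $E^\perp$ for some fixed $\rho>0$. For small $\eta$ we have $F-\|z\|^2W\preceq F-\rho W$, so the right side is nonnegative.

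Thus $Q(0)>0$ would force $\|\Delta\|$ to grow at least like $\exp(\kappa t)$. This is impossible, because $\|\theta\|$ and $\|\theta'\|$ grow at exponential rate $\gamma+o(1)<\kappa$. In particular, $\Delta(0)$ is never a nonzero vector of $E$. The Borel set of points whose trajectories stay in $U$ therefore meets each translate of $E$ at most once. By Fubini's theorem, it is null.

Every trajectory whose limiting pair is close enough to $(\theta_*,\lambda_*)$ eventually stays in $U$. Countably many such neighborhoods cover all violating pairs. The flow maps at integer times are diffeomorphisms, so the corresponding initializations form a null set.
\end{proof}

\subsection{Characterizing the limit direction}
Consider a limiting pair as in Lemma~\ref{lem:avoid}. Let $Z=M(u)M(u)^T-\gamma^2\,\mathrm{Id}$, a symmetric Toeplitz matrix. By \eqref{eq:dual}, it remains to show $Z\preceq0$. We know that $Zw=0$ and $w\ne0$. For filters $z,z'$,
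\[
z^TZz'=\tfrac1d\sum\nolimits_j\nu_j\hat z_j\overline{\hat z'_j},\qquad\nu_j=|\hat u_j|^2-\gamma^2 .
\]
Call a filter $z$ \emph{neutral} if $\Re(\overline{\hat w_j}\hat z_j)=0$ for all $j$. For $\xi=(z,M(u)^Tz/\gamma)$, the DFT of $D\beta\,\xi$ is $2\hat u_j\Re(\overline{\hat w_j}\hat z_j)/\gamma$, and $\xi^TA(u)\xi-\gamma\|\xi\|^2=z^TZz/\gamma$. So Lemma~\ref{lem:avoid} gives
\begin{equation}\label{eq:neutral}
z^TZz\le0\quad\text{for every neutral filter }z.
\end{equation}

\textbf{The case $k=1$.}~~Here $Zw=0$ forces $Z=0$.

\textbf{The case $k=2$.}~~The vectors $(1,1)$ and $(1,-1)$ are eigenvectors of $Z$. If $Z\ne0$, then $w$ is a multiple of one of them. The other is neutral, so $Z\preceq0$.

\textbf{The case $k=d$.}~~Now $Zw=0$ says that $\nu_j\hat w_j=0$ for all $j$. If $\nu_j>0$, then $\hat w_{\pm j}=0$. The cosine of frequency $j$ is then neutral and violates \eqref{eq:neutral}.

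\textbf{The case $k=d-1$ with $d$ odd.}~~Place the taps at positions $1,\dots,d-1$. This multiplies the DFTs of all filters by the same phases, so it changes neither $Z$ nor neutrality. Filters are now the real vectors with $\sum_j\hat z_j=0$, and $Zw=0$ says that $\nu_j\hat w_j=\tau$ for a real constant $\tau$.

Let $j\ne0$ with $\nu_j\ne0$. Then $\hat w_j$ is real, so the filter $z_m=\sin(2\pi jm/d)$ is neutral. It is nonzero because $d$ is odd. By \eqref{eq:neutral}, $\nu_j\le0$ for all $j\neq0$. We are done unless $\nu_0>0$, which we now assume.

If $\tau\ne0$, all $\nu_j$ are nonzero, so the form $\sum_j\nu_j|\hat z_j|^2$ has signature $(1,d-1)$ on $\R^d$. If it were positive at a filter $z$, it would be negative definite on the complement of $z$ with respect to the form. That complement contains $w$, at which the form vanishes. Hence $Z\preceq0$.

If $\tau=0$, then $|\hat u_j|=\gamma$ wherever $\hat w_j\ne0$, and $\hat w_0=0$. Recall that $\hat\beta_j=|\hat w_j|^2\hat u_j/\gamma$. If all $\hat w_j$ were real, then $\sum_j\hat w_j=0$ would put $(\beta,u/\gamma)$ in $\Lambda_0$, contrary to (G3). So some $\hat w_j$ is not real, and $\nu_j=0$ for this $j$. Define $z$ by
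\[
\hat z_0=1,\qquad\hat z_j=\ii\rho\,\hat w_j,\qquad\hat z_{-j}=\overline{\hat z_j},
\]
with all other coefficients zero and $\rho\in\R$ chosen so that $1+2\Re\hat z_j=0$. Then $z$ is a neutral filter with $z^TZz=\nu_0/d>0$, contradicting \eqref{eq:neutral}.

In all cases $Z\preceq0$, so $\gamma(\theta^\infty)=\|M(u)\|=\gamma^*$. \qed

\end{document}
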